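\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Gn}{\Gamma_{n,K}}
\newcommand{\Gd}{\Gamma_{n,K}^{\dag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\left(\widehat{m}_n(x_0)-m(x_0)\right)^2}
\newcommand{\fin}{\hfill$\square$\medskip}

\begin{document}

\title{Local linear regression for functional data:\\ a short proof of the mean square error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berlinet, Elamine and Mas stated a bound for the mean square error of a regularized local linear estimate with inputs in a Hilbert space. We give a short proof, based on the near symmetry of the inputs on a small ball and on the Cauchy--Schwarz inequality in $\R^n$. For the penalized estimate we obtain a sharper bound under the original assumptions. For Tikhonov regularization and spectral truncation the original statement is false without a side condition: we prove it with one and give counterexamples without.
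\end{abstract}

\textbf{Keywords:} Functional data; Local linear regression; Mean square error; Regularization; Symmetrization.

\section{Introduction}

\subsection{The data and the model}

Kernel regression extends naturally to inputs that are curves, the probability of a small ball taking over the role of the density; see Ferraty, Mas, Vieu (2007) for the Nadaraya--Watson estimate. Local linear smoothing is more delicate, because the local slope has infinite dimension.

Let $H$ be a separable real Hilbert space. We observe independent copies $(y_i,X_i)_{1\le i\le n}$ of a pair $(y,X)$ in $\R\times H$ with
\[
y=m(X)+\varepsilon,\qquad \E(\varepsilon|X)=0,\qquad \E(\varepsilon^2|X)=\sigma_\varepsilon^2,
\]
and we wish to estimate $m$ at a fixed point $x_0$. Given a kernel $K\ge0$ and a bandwidth $h=h_n\to0$, put
\[
Z_i=X_i-x_0,\qquad K_i=K(\|Z_i\|/h),\qquad F(h)=\PP(\|X-x_0\|\le h).
\]
The local linear method fits an affine function of $Z_i$ to $y_i$ by least squares with weights $K_i$.

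Most authors first reduce the dimension of the slope: see Ba\'{\i}llo, Gran\'e (2009), Barrientos-Marin, Ferraty, Vieu (2010), Ferraty, Nagy (2019), Huang, Ruppert (2021) and Jirak, Kneip, Meister, Pahl (2025). The last three papers give bounds in probability. Berlinet, Elamine, Mas (2007), henceforth BEM, keep the whole slope and bound the unconditional mean square error in their Theorem 17. Their derivation, the only one we know, uses nine lemmas and four propositions, and relies on the asymptotics of local moments from Mas (2008). Our references to BEM are to the arXiv version; we have not consulted the journal version.

Below we recall their estimate and their assumptions. Section 3 states the results and Section 5 contains the proofs.

\subsection{The estimate and the ill-posed problem}

The normal equations involve
\[
\Gn=\frac1n\sum_{i=1}^nK_i\,Z_i\otimes Z_i,\qquad \overline{Z}_{K,n}=\frac1n\sum_{i=1}^nK_iZ_i .
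\]
As $\Gn$ has finite rank, a substitute for its inverse is needed. We retain the properties listed in Remark 5 of BEM, writing $\|\cdot\|_\infty$ for the operator norm.

\begin{definition}\label{reg}
A regularized inverse is a bounded, self-adjoint, nonnegative operator $\Gd$, computed from $X_1,\dots,X_n$, such that $\|\Gn\Gd\|_\infty\le B$ for a constant $B$ independent of $n$.
\end{definition}

BEM propose three constructions, the first two with a parameter $\alpha_n>0$.
\begin{itemize}
\item Penalization: $\Gd=(\Gn+\alpha_nS)^{-1}$, with $S$ a fixed bounded positive operator. It must have a bounded inverse, since $\Gn=0$ with positive probability.
\item Tikhonov regularization: $\Gd=(\Gn^2+\alpha_nI)^{-1}\Gn$.
\item Spectral truncation: the largest eigenvalues of $\Gn$ are inverted and the others are discarded.
\end{itemize}
The estimate is
\[
\widehat{m}_n(x_0)=\frac1D\sum_{i=1}^n\omega_iy_i,\qquad
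\omega_i=K_i\bigl(1-\ip{Z_i}{\Gd\overline{Z}_{K,n}}\bigr),\qquad D=\sum_{i=1}^n\omega_i,
\]
and we give it the value $0$ if $D=0$. We also put $W=\sum_iK_i$. The choice $\Gd=0$ gives $D=W$ and the Nadaraya--Watson estimate.

\section{Assumptions and framework}

The six assumptions are those of BEM.

\subsection{The kernel and the small ball probability}

$\mathbf{A}_1$: \textit{$K$ vanishes outside $[0,1]$. On $[0,1]$ it is bounded and has a non-null integrable derivative, and $K(1)>0$.}\medskip

\noindent$\mathbf{A}_2$: \textit{$F$ is in de Haan's class $\Gamma_0$: $F(0)=0$, $F(s)>0$ for $s>0$, and for some positive function $\rho$,}
\[
\lim_{s\downarrow0}F(s+x\rho(s))/F(s)=e^x\qquad(x\in\R).
\]

\subsection{The marginal distributions and the regression function}

$\mathbf{A}_3$: \textit{The coordinates of $X$ in some orthonormal basis $(e_j)$ are independent.}\medskip

\noindent$\mathbf{A}_4$: \textit{Each $\ip{X-x_0}{e_j}$ has a density $f_j$, and on a fixed neighborhood of $0$,}
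\[
|f_j(t)-f_j(-t)|\le a_j|t|\,\bigl(f_j(t)+f_j(-t)\bigr),\qquad\textit{where }\sum_ja_j^2<\infty .
\]

\noindent$\mathbf{A}_5$: \textit{$m'(x_0)\neq0$, and $m$ has a bounded second derivative near $x_0$.}

\subsection{The size of the regularized inverse}

Let $v(h)=\E\left[K_1\|Z_1\|\rho(\|Z_1\|)\right]$, and let $\Gamma_K^\dag$ be the regularized inverse of $\E\Gn$.\medskip

\noindent$\mathbf{A}_6$: \textit{For some sequence $r_n\downarrow0$, both $\|\Gamma_K^\dag\|_\infty$ and $\|\Gd\|_\infty$ are almost surely at most $1/(r_nv(h))$.}\medskip

We use only the bound on $\Gd$, and we abbreviate
\[
\lambda_n=r_nv(h),\qquad \kappa_n=\frac{h^2}{n\lambda_n}.
\]

\section{Statement of the results}

Throughout, $n$ is large and $C$ denotes constants that do not depend on $n$. Theorem 17 of BEM asserts that, under $\mathbf{A}_1$--$\mathbf{A}_6$ and $nF(h)\to\infty$,
\begin{align}
\E\err\le{}&C\left[\frac{h^6}{r_n^2}+h^4+\frac{h^2}{nF(h)}+\frac{v^2(h)}{F^2(h)}\right]\nonumber\\
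&+\frac{C}{nF(h)}\left(1+\kappa_n+\frac{v(h)}{r_nF(h)}\right).\label{bem}
\end{align}

\begin{theorem}\label{main}
Assume $\mathbf{A}_1$--$\mathbf{A}_6$ and $nF(h)\to\infty$.
\begin{enumerate}
\item[(i)] For penalization,
\[
\E\err\le C\left(h^4+\frac{1+\kappa_n}{nF(h)}\right).
\]
\item[(ii)] For Tikhonov regularization with $h^2/(n\sqrt{\alpha_n})$ bounded,
\begin{equation}\label{best}
\E\err\le C\left(h^4+\frac{1}{nF(h)}\right).
\end{equation}
\item[(iii)] For every regularized inverse, spectral truncation included, (\ref{best}) holds once $\Gd$ is replaced by $0$ on the event $\{D<W/2\}$. This event has probability at most $C\kappa_n$.
\end{enumerate}
In particular (\ref{bem}) holds in all three cases.
\end{theorem}

Part (i) adds nothing to the hypotheses of BEM. The side conditions in (ii) and (iii) do not appear in their statement, but they cannot be dropped.

\begin{proposition}\label{counter}
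There is a model in $H=l_2$, satisfying $\mathbf{A}_1$--$\mathbf{A}_5$, with the following properties.
\begin{enumerate}
\item[(a)] For any $h\to0$ and $r_n\downarrow0$, the truncation that keeps the eigenvalues at least $\lambda_n$ satisfies $\mathbf{A}_6$ and has infinite mean square error for all large $n$.
\item[(b)] For some $h$, $r_n$ and $\alpha_n$ with $nF(h)\to\infty$, Tikhonov regularization satisfies $\mathbf{A}_6$ and violates (\ref{bem}).
\end{enumerate}
\end{proposition}

\begin{remark}
The argument of BEM passes through their Lemma 36, which requires $n\kappa_n^2\to0$ and $v(h)/(r_nF(h))\to0$. It then replaces $D$ by a deterministic equivalent inside an expectation, a step that fails in example (a). Under these conditions the modification in (iii) occurs with probability tending to zero.
\end{remark}

\begin{remark}
Since $\sup_{\mu\ge0}\mu/(\mu^2+\alpha_n)=1/(2\sqrt{\alpha_n})$, the Tikhonov method meets $\mathbf{A}_6$ when $2\sqrt{\alpha_n}\ge\lambda_n$. Then (ii) applies as soon as $\kappa_n$ is bounded, which is much weaker than $n\kappa_n^2\to0$.
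\end{remark}

\begin{remark}
Several ingredients are borrowed. BEM pair $t$ with $-t$ in one coordinate (their Lemma 30), and Lemma \ref{sym} below does so in all coordinates at once. The algebra behind (\ref{Q}) appears in their Lemma 33 and Proposition 38. Jirak, Kneip, Meister, Pahl (2025) use Cauchy--Schwarz to reduce bias and variance to one entry of an inverse moment matrix, the analogue of our $1/D$. For scalar inputs, Seifert, Gasser (1996) showed that the variance can be infinite, and Fan (1993) already protected the denominator.
\end{remark}

\section{Conclusion}

Assumptions $\mathbf{A}_3$ and $\mathbf{A}_4$ matter only because a reweighting by $1+O(h)$ makes the inputs symmetric about $x_0$ on the ball of radius $h$. The class Gamma only ensures that enough observations receive a weight bounded below. No asymptotic study of local moments or of the local covariance operator is needed, and the three regularization methods differ through the lower tail of $D$.

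\section{Proofs}

We work in $\R^n$, with Euclidean norm $|\cdot|$. Define $u,b\in\R^n$, $A:H\to\R^n$ and a symmetric matrix $Q$ by
\begin{gather*}
u_i=\sqrt{K_i},\qquad b_i=u_i\bigl(m(X_i)-m(x_0)-\ip{m'(x_0)}{Z_i}\bigr),\\
(A\varphi)_i=u_i\ip{Z_i}{\varphi}/\sqrt n,\qquad Q=I-A\Gd A^*.
\end{gather*}
Then $\Gn=A^*A$, $\omega_i=u_i(Qu)_i$, $W=|u|^2$ and $D=\ip{u}{Qu}$. Taylor's formula and $\mathbf{A}_5$ give $|b_i|\le Ch^2u_i$. Every nonzero eigenvalue of the symmetric matrix $A\Gd A^*$ is an eigenvalue of $A^*A\Gd$. Hence
\begin{equation}\label{Q}
\|I-Q\|_\infty\le B,\qquad\text{and also}\qquad A^*Q=(I-\Gn\Gd)A^*.
\end{equation}

Let $K_*=\max_iK_i$ and $\eta=K_*/W$, with $\eta=1$ if $W=0$. The event $\{W=0\}$ contributes at most $m(x_0)^2\E\eta$ to the mean square error, which is acceptable by Lemma \ref{mom} below. We therefore argue on $\{W>0\}$ and set all other ratios to zero off this event. When $D\ne0$,
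\[
D\bigl(\widehat{m}_n(x_0)-m(x_0)\bigr)=\sum_i\omega_i\varepsilon_i+\sqrt n\,\ip{m'(x_0)}{A^*Qu}+\ip{b}{Qu}.
\]
Given $X_1,\dots,X_n$, the mean square error is thus at most $C(T_v+T_1+T_2)$, where
\[
T_v=\frac{K_*|Qu|^2}{D^2},\qquad T_1=\frac{n\|A^*Qu\|^2}{D^2},\qquad T_2=\frac{\ip{b}{Qu}^2}{D^2}.
\]
The first term is the variance and the other two form the bias.

\subsection{Preliminary results}

\begin{lemma}\label{sym}
There is a function $q$ on $H$, with $|q-1|\le Ch\le1/2$, such that the measure $q(z)1_{\{\|z\|\le h\}}\PP(Z_1\in dz)$ is invariant under $z\mapsto-z$.
\end{lemma}

\textbf{Proof:} Write $z_j=\ip{z}{e_j}$. Take $q=1$ outside the ball and, with $0/0=0$,
\[
q(z)=\prod_j\bigl(1-\theta_j(z_j)\bigr),\qquad \theta_j(t)=\frac{f_j(t)-f_j(-t)}{f_j(t)+f_j(-t)},
\]
inside it. There $\sum_j|\theta_j(z_j)|\le\sum_ja_j|z_j|\le Ch$, so $|q-1|\le e^{Ch}-1$. The function
\[
(1-\theta_j(t))f_j(t)=\frac{2f_j(t)f_j(-t)}{f_j(t)+f_j(-t)}
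\]
is even. By independence, the measure is invariant under a change of sign of one coordinate, hence of the first $J$ coordinates. Let $J\to\infty$, using bounded continuous test functions and dominated convergence.\fin

Let $s_i$ be the sign of $\ip{Z_i}{e_1}$ and let $\cF=\sigma(s_1Z_1,\dots,s_nZ_n)$. The $K_i$ are $\cF$-measurable, and the $s_i$ are independent given $\cF$. If $s_iZ_i=z$ with $\|z\|\le h$, Lemma \ref{sym} gives
\begin{equation}\label{signs}
\PP(s_i=1|\cF)=\frac{q(-z)}{q(z)+q(-z)}\in\left[\frac14,\frac34\right],\qquad \E\bigl(s_iq(Z_i)|\cF\bigr)=0.
\end{equation}
Put $\widetilde u_i=q(Z_i)u_i$. Then $\sqrt nA^*\widetilde u=\sum_iK_iq(Z_i)Z_i$ is a centered sum, whose normalized size $\xi\ge0$ we define by
\begin{equation}\label{xi}
n\|A^*\widetilde u\|^2=h^2K_*W\xi^2 .
\end{equation}
Since $\|\sum_iK_i(1-q(Z_i))Z_i\|\le Ch^2W$, we get
\begin{equation}\label{mean}
n\|A^*u\|^2\le CW^2(h^4+\eta\xi^2).
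\end{equation}

Higher moments will come from the convex concentration inequality (Talagrand (1995); Ledoux (2001), Corollary 4.10). If $t=(t_1,\dots,t_n)$ has independent coordinates in $[-2,2]$ and $f\ge0$ is convex and $L$-Lipschitz, then $f(t)$ deviates from its median by more than $x$ with probability at most $4\exp(-x^2/(64L^2))$. Integrating, for $p\ge2$,
\begin{equation}\label{tal}
\E\bigl|f(t)-(\E f(t)^2)^{1/2}\bigr|^p\le C_pL^p.
\end{equation}

\begin{lemma}\label{mom}
We have $\E\eta\le C/(nF(h))$, and $\E(\xi^p|\cF)\le C_p$ for $p\ge2$.
\end{lemma}

\textbf{Proof:} For each $x>0$, $\mathbf{A}_2$ forces $h-x\rho(h)>0$ for small $h$, so $\rho(h)=o(h)$. The number $\nu$ of indices with $h-\rho(h)<\|Z_i\|\le h$ is binomial, with success probability at least $F(h)/2$ by $\mathbf{A}_2$. Each of these indices has $K_i\ge K(1)/2$. As $\eta\le1$, it follows that $\eta\le C/(1+\nu)$, and $\E(1+\nu)^{-1}\le2/(nF(h))$.

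Given $\cF$, the variables $t_i=s_iq(Z_i)$ are independent, lie in $[-2,2]$, and are centered when $K_i>0$. Since $\sum_iK_i^2\|Z_i\|^2\le h^2K_*W$, the variable
\[
\xi=(h^2K_*W)^{-1/2}\Bigl\|\sum_it_iK_i\,s_iZ_i\Bigr\|
\]
is a convex $1$-Lipschitz function of $t$ with $\E(\xi^2|\cF)\le4$. Apply (\ref{tal}).\fin

\begin{lemma}\label{den}
If $G$ is a symmetric matrix with $0\le G\le AA^*/\lambda$, then
\[
\frac{W}{\ip{u}{(I+G)^{-1}u}}\le C\left(1+\frac{h^2}{n\lambda}\,\xi^2\right).
\]
\end{lemma}

\textbf{Proof:} By Cauchy--Schwarz,
\[
W^2/4\le\ip{u}{\widetilde u}^2\le\ip{u}{(I+G)^{-1}u}\left(|\widetilde u|^2+\|A^*\widetilde u\|^2/\lambda\right).
\]
Now use $|\widetilde u|^2\le4W$ and (\ref{xi}).\fin

\subsection{Derivation of the main results}

\subsubsection{A bound for all regularized inverses}

Displays (\ref{Q}) and (\ref{mean}), with $|b|^2\le Ch^4W$, give at once
\begin{equation}\label{all}
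T_v+T_1+T_2\le C\,(W/D)^2\left(h^4+\eta(1+\xi^2)\right).
\end{equation}

\textbf{Proof of Theorem \ref{main} (iii):} The modified operator still satisfies Definition \ref{reg}, and it always has $D\ge W/2$. So (\ref{best}) follows from (\ref{all}) and Lemma \ref{mom}. For the unmodified operator,
\[
W-D=\ip{u}{A\Gd A^*u}\le2B|u-\widetilde u|^2+2\|A^*\widetilde u\|^2/\lambda_n\le CW(h^2+\kappa_n\xi^2).
\]
For small $h$ the event $D<W/2$ therefore implies $C\kappa_n\xi^2\ge1/4$, and Markov's inequality bounds its probability.\fin

\textbf{Proof of Theorem \ref{main} (ii):} With $G=AA^*/\sqrt{\alpha_n}$ we have $Q=(I+G^2)^{-1}\ge(I+G)^{-2}$. Hence
\[
D\ge|(I+G)^{-1}u|^2\ge\ip{u}{(I+G)^{-1}u}^2/W .
\]
Lemma \ref{den} gives $W/D\le C(1+\xi^2)^2$. Conclude by (\ref{all}) and Lemma \ref{mom}.\fin

\subsubsection{Penalization: variance term and linear bias term}

We turn to (i). Here $Q=(I+G)^{-1}$ with $G=A(\alpha_nS)^{-1}A^*$. Applying $\mathbf{A}_6$ on the event $\{\Gn=0\}$, which has positive probability, gives $\|(\alpha_nS)^{-1}\|_\infty\le1/\lambda_n$. By Lemma \ref{den},
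\begin{equation}\label{ridge}
W/D\le C(1+\kappa_n\xi^2).
\end{equation}
Since $0\le Q\le I$, we have $|Qu|^2\le D$ and so $T_v\le C\eta(1+\kappa_n\xi^2)$.

Cauchy--Schwarz gives $D^2\le W|Qu|^2$ and $W^2\le D(W+\ip{u}{Gu})$. Therefore
\[
\frac{\ip{Qu}{GQu}}{D^2}=\frac{D-|Qu|^2}{D^2}\le\frac1D-\frac1W\le\frac{\ip{u}{Gu}}{W^2}.
\]
The quadratic forms $\alpha_n\ip{x}{Gx}$ and $\|A^*x\|^2$ are equivalent, with constants depending only on $S$. Thus $T_1\le Cn\|A^*u\|^2/W^2$. By (\ref{mean}) and Lemma \ref{mom}, $\E T_v$ and $\E T_1$ obey the bound in (i).

\subsubsection{Penalization: quadratic bias term}

By Cauchy--Schwarz, $T_2\le\ip{b}{Qb}/D\le Ch^4W/D$. With (\ref{ridge}) this already proves (i) when $\kappa_n$ is bounded, which includes the whole range treated by the argument of BEM. To allow arbitrary $\kappa_n$ we show that the off-diagonal terms of $\ip{b}{Qb}$ may be discarded.

\begin{lemma}\label{diag}
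For penalization, $\E\left(\ip{b}{Qb}/D\right)\le\E\left(\sum_ib_i^2Q_{ii}/D\right)$.
\end{lemma}

\textbf{Proof:} Since $1/D=\int_0^\infty e^{-tD}dt$, it suffices to show that $\E(b_1b_2Q_{12}e^{-tD})\le0$ for $t>0$. We condition on $X_3,\dots,X_n$. The matrix $G$ is the Gram matrix of the bounded i.i.d.\ vectors $\zeta_i=u_i(n\alpha_nS)^{-1/2}Z_i$. Put $\Omega=(I+\sum_{k\ge3}\zeta_k\otimes\zeta_k)^{-1}$ and, for $i=1,2$,
\[
d_i=\sqrt{1+\ip{\zeta_i}{\Omega\zeta_i}},\qquad g_i=\frac{\Omega^{1/2}\zeta_i}{d_i},\qquad
w_i=\frac{\sqrt t}{d_i}\Bigl(u_i-\sum_{k\ge3}u_k\ip{\zeta_i}{\Omega\zeta_k}\Bigr).
\]
Let $c=\ip{g_1}{g_2}$, so that $|c|$ is bounded away from $1$. The Schur complement of the last $n-2$ rows and columns of $I+G$ is $I_2+(\ip{\zeta_i}{\Omega\zeta_j})_{i,j\le2}$. Block inversion gives
\[
Q_{12}=-\frac{c}{d_1d_2(1-c^2)},\qquad tD=tD_0+\frac{w_1^2+w_2^2-2cw_1w_2}{1-c^2},
\]
where $D_0\ge0$ depends only on $X_3,\dots,X_n$. With $\psi_k(w)=(2^kk!)^{-1/2}(-d/dw)^ke^{-w^2}$, the classical formula of Mehler (1866) reads
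\[
\frac1{\sqrt{1-c^2}}\exp\left(-\frac{w_1^2+w_2^2-2cw_1w_2}{1-c^2}\right)=\sum_{k\ge0}c^k\psi_k(w_1)\psi_k(w_2),\qquad|c|<1 .
\]
Consequently
\[
-b_1b_2Q_{12}e^{-tD}=e^{-tD_0}\,\frac{c}{\sqrt{1-c^2}}\sum_{k\ge0}c^k\,\frac{b_1\psi_k(w_1)}{d_1}\,\frac{b_2\psi_k(w_2)}{d_2}.
\]
The Taylor coefficients of $c/\sqrt{1-c^2}$ are nonnegative. The right side is thus a nonnegative combination of terms $\phi(X_1)\phi(X_2)\ip{g_1}{g_2}^l$, and each has conditional expectation $\|\E\,\phi(X_1)g_1^{\otimes l}\|^2\ge0$. We may integrate term by term, since Cauchy--Schwarz and Mehler's formula give $\sum_k|c^k\psi_k(w_1)\psi_k(w_2)|\le(1-c^2)^{-1/2}$.\fin

\textbf{End of the proof of Theorem \ref{main} (i):} By Lemma \ref{diag}, $\E T_2\le Ch^4\,\E(\tau/D)$ with $\tau=\sum_iK_iQ_{ii}$. Replacing each $Z_i$ by $s_iZ_i$ turns $Q_{ij}$ into $s_is_jQ_{ij}$. Hence the matrix $M=(u_iu_js_is_jQ_{ij})$ is $\cF$-measurable, and
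\[
0\le M\le K_*I,\qquad\operatorname{tr}M=\tau,\qquad\sqrt D=|M^{1/2}s| .
\]
By (\ref{signs}), $\E(D|\cF)\ge\sum_iM_{ii}\operatorname{Var}(s_i|\cF)\ge3\tau/4$. Put $\delta=\E(D|\cF)^{1/2}-\sqrt D$. Then $\tau\le3(D+\delta^2)$, while (\ref{tal}) gives $\E(\delta^4|\cF)\le CK_*^2$. By (\ref{ridge}), Cauchy--Schwarz and Lemma \ref{mom},
\[
\E(\tau/D|\cF)\le3+\frac CW\,\E\bigl(\delta^2(1+\kappa_n\xi^2)|\cF\bigr)\le3+C\eta(1+\kappa_n).
\]
So $\E T_2\le Ch^4\bigl(1+(1+\kappa_n)/(nF(h))\bigr)$, and Theorem \ref{main} is proved.\fin

\subsection{The counterexamples}

This subsection is not used in the proof of Theorem \ref{main}.\medskip

\textbf{Proof of Proposition \ref{counter}:} Take $x_0=0$, $m(x)=\ip{x}{e_1}$, $\sigma_\varepsilon=1$ and $K(s)=4/3-s^2$ on $[0,1]$. Let $\chi_j$ be fair signs, let $V_j$ be uniform on $(0,1)$, and let $U$ take the values $k^{-1/2}$, $k\ge1$, with $\PP(U\le k^{-1/2})=e^{1-\sqrt k}$. All these variables are independent. Put $Y_j=\exp(-2^j/V_j)$, $Y=\sum_{j\ge1}Y_j$ and
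\[
X=\bigl(\chi_1\sqrt{U+Y_1},\ \chi_2\sqrt{Y_2},\ \chi_3\sqrt{Y_3},\dots\bigr),\qquad\|X\|^2=U+Y .
\]
Then $X$ is bounded and has independent coordinates with even densities. Only $\mathbf{A}_2$ needs checking. As $t\to0$,
\begin{equation}\label{tails}
\PP(U\le t)\sim e^{1-1/t},\qquad\PP(Y\le t)=t^{o(1)}.
\end{equation}
For the second relation, note that $\PP(Y\le t)\ge\prod_j\PP(Y_j\le2^{-j}t)$. With $L=\log(1/t)$, the $j$-th factor is $\min\{1,2^j/(L+j\log2)\}\ge1/L$, and only $O(\log L)$ factors differ from $1$.

Let $\Phi(t)=\PP(U+Y\le t)$. By (\ref{tails}),
\[
Ce^{-1/t}\ge\Phi(t)\ge\PP(U\le t-t^2)\,\PP(Y\le t^2)=t^{o(1)}e^{-1/t}.
\]
For bounded $x$, the event $\{Y>t^{3/2}\}$ contributes $O(e^{-1/t-1/\sqrt t})=o(\Phi(t))$ to $\Phi(t+xt^2)$. Uniformly in bounded $x$ and $0\le y\le t^{3/2}$, we have $\PP(U\le t+xt^2-y)\sim e^x\,\PP(U\le t-y)$. Hence $\Phi(t+xt^2)\sim e^x\Phi(t)$, and $F(h)=\Phi(h^2)$ satisfies $\mathbf{A}_2$ with $\rho(h)=h^3/2$. In particular $v(h)\asymp h^4F(h)$.\medskip

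(a) Fix $n$ so large that $\lambda_n<h^2/6$ and $U$ has an atom $\beta\in[h^2/2,h^2)$. Consider the event that all $n$ observations have $\chi_1=1$, $U=\beta$ and $Y\le t$. Its probability is $t^{o(1)}$ as $t\to0$. On this event, for small $t$, all observations lie in the ball and $\|Z_i-\sqrt\beta e_1\|^2\le t$. So $\|A-A_0\|_\infty^2\le4t/3$, where
\[
A_0\varphi=\sqrt{\beta/n}\,\ip{e_1}{\varphi}\,u
\]
has rank one and $\|A_0\|_\infty^2\ge h^2/6$.

For small $t$ exactly one eigenvalue is kept. Then $Q$ is an orthogonal projection, and $\|QA\|_\infty$, being the second singular value of $A$, is at most $\|A-A_0\|_\infty$. Thus
\[
D=|Qu|^2=(n/\beta)\|QA_0\|_\infty^2=O(t).
\]
If $D=0$, then $u$ is an eigenvector of $AA^*$, so $\ip{Z_1-Z_2}{\overline Z_{K,n}}=0$. This is an equation of degree four in the first coordinate of $Z_1$, and it has probability zero. The conditional variance $\sum_iK_i(Qu)_i^2/D^2$ is at least $1/(3D)$. The mean square error is therefore at least $t^{-1+o(1)}$, and we let $t\to0$.\medskip

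(b) As $F$ is continuous, we may define $h\downarrow0$ by $nF(h)=\log\log(1/h)$. Take $r_n=1/(nF(h))$ and $\alpha_n=\lambda_n^2$. Then $\mathbf{A}_6$ holds, $\lambda_n\asymp h^4/n$, and the right side of (\ref{bem}) is $O(h^{-2})$.

Consider the event that the ball contains exactly two observations, both with $\chi_1=1$ and $Y\le h^{20}$, whose values of $(h^2-U)/h^4$ lie in $[1,2]$ and $[3,4]$ respectively. By (\ref{tails}) its probability is at least $h^{o(1)}(nF(h))^2(1-F(h))^n=h^{o(1)}$. Label these observations $1$ and $2$.

We have $Q=(I+G^2)^{-1}$ with $G=AA^*/\lambda_n=O(h^{-2})$. Replace $Z_i$ by $\sqrt{U_i}e_1$ in $A$, keeping $u$ fixed. This changes $G$ by $O(h^7)$ and hence $Q$ by $O(h^5)$. The new $G$ has rank one, with eigenvalue of order $h^{-2}$. Its eigenvector $(u_1\sqrt{U_1},u_2\sqrt{U_2},0,\dots,0)$ makes an angle of order $h^2$ with $u$. It follows that $|Qu|\asymp h^2$ and $D\asymp h^4$, so the conditional variance has order $h^{-4}$. The mean square error is at least $h^{-4+o(1)}$, which contradicts (\ref{bem}).\fin

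\end{document}
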